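# Optimal Rate of Convergence of Empirical Bayes Tests under Polynomially Perturbed Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta and Li showed that $(\ln n)^{3/2}/n$ is the optimal regret for testing the sign of a normal mean under linear loss. We determine how far this rate can be improved when the known error density is proportional to $\exp(-x^2/2-\epsilon x^d/d)$, with $d\ge4$ even. We use their class of priors, with a bound on the moment of any order $r\ge1$, and assume that it contains a fixed symmetric prior. Uniformly in $0\le\epsilon\le1$, the minimax regret is of exact order
$$n^{-1}\big[\min\{\ln n,\ \epsilon^{-2/(d-2)}\}^{3/2}+\epsilon^{r/d}(\ln n)^{1-r/d}\big],$$
and a monotone test attains it. For fixed $\epsilon>0$, however small, the rate $n^{-1}$ is therefore attainable if and only if $r\ge d$. The gain comes from the real zeros of the characteristic function of the error. Under a $d$-th moment condition, these zeros yield unbiased estimators of the marginal density with finite variance.

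*AMS subject classification:* Primary 62C12; secondary 62C20, 62G07.

*Keywords and phrases:* Empirical Bayes, regret, location family, parametric rate, minimax lower bound.

**1. Introduction.** Fix an even integer $d\ge4$ and $\epsilon\in[0,1]$, both known, and consider the density
$$p(x)=Z^{-1}e^{-V(x)},\qquad V(x)=x^2/2+\epsilon x^d/d. \tag{1.1}$$
Given $\theta$, the observation $X$ has density $p(x-\theta)$, and $\theta$ has an unknown prior $G$. We must decide between $H_0:\theta\le0$ and $H_1:\theta>0$, and a wrong decision costs $|\theta|$. An empirical Bayes test $\delta_n(x)$ gives the probability of choosing $H_1$ at $X=x$, and may depend on independent past copies $X_1,\dots,X_n$ of $X$. Its regret $\Delta(G,\delta_n)$ is its expected loss minus that of the Bayes test $\delta_G$. It is a monotone empirical Bayes test (MEBT) if it chooses $H_1$ exactly when $x$ reaches a threshold computed from the past data.

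Rates for such tests in continuous exponential families go back to Johns and Van Ryzin (1972), and monotone tests to Van Houwelingen (1976). In the normal case $\epsilon=0$, Liang (2000) and Pensky (2003) obtained regret $O((\ln n)^{3/2}/n)$. Gupta and Li (2001) proved that this is the minimax order over a broad class of priors. They conjectured that $n^{-1}$ is out of reach in continuous one-parameter exponential families. Singh (1979) had made the corresponding conjecture for estimation, and Polyanskiy and Wu (2021) proved it in the normal and Poisson models. For non-normal errors, Pensky (1997) gave upper and lower bounds for empirical Bayes estimation in location families. Chen, Deb and Ignatiadis (2026) bound the cost of treating approximately normal errors as normal.

Does the logarithmic barrier survive a small change in the error law? We show that it need not. Take $d=4$ and any fixed $\epsilon\in(0,1]$. Over the class of Gupta and Li, the optimal rate falls to $(\ln n)^{3/4}/n$. If their bound on the first moment of the prior is replaced by a bound on the fourth, it falls to $n^{-1}$, and no lower moment suffices. If $\epsilon$ varies with $n$, their rate remains optimal exactly when $\epsilon=O(1/\ln n)$. We know of no earlier example of the rate $n^{-1}$ for this testing problem in a smooth location family over such a nonparametric class.

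The idea is as follows. If the characteristic function of $p$ vanishes at $t$, then $\cos tX$ and $\sin tX$ have mean zero under every prior. For $\epsilon>0$ such zeros exist, and their spacing tends to zero. Subtracting a suitable combination of these functions from the high-frequency part of a kernel leaves its expectation unchanged, but moves that part far into the tails, where few observations fall.

Reducing variance by unbiased estimators of zero is classical, as is the incompleteness of many location families; see Mattner (1993). In deconvolution, zeros of the characteristic function are an obstacle. Belomestny and Goldenshluger (2021) overcome periodic zeros by series expansions of the kernel and moment conditions, and our series (3.2) and (3.3) are of a related kind. The threshold (3.5) is taken from Gupta and Li. Our lower bound, like theirs, uses the two-point method of Donoho and Liu (1991).

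Section 2 describes the Bayes test and the characteristic function of $p$. Section 3 constructs the unbiased estimators (Theorem 3.1) and the test. Section 4 gives the matching upper and lower bounds (Theorems 4.1 and 4.2). The proofs are collected in Section 5.

**2. Preliminary.** For a prior $G$ with a finite mean and not concentrated at $0$, put
$$f_G=p*G,\qquad w(x)=-\int\theta\,p(x-\theta)\,dG(\theta),\qquad \psi=w/p .$$
Since $V''\ge1$,
$$-p(x)\psi'(x)=\int\theta[V'(x)-V'(x-\theta)]p(x-\theta)\,dG(\theta)\ge\int\theta^2p(x-\theta)\,dG(\theta)>0. \tag{2.1}$$
Hence $\delta_G(x)=I_{[x\ge c_G]}$, where $c_G=\sup\{x:w(x)>0\}$. The Bayes risk of a test $\delta$ is $\int_0^\infty\theta\,dG+\int\delta w$, so
$$\Delta(G,\delta_n)=E\int|w(x)|\,|\delta_n(x)-\delta_G(x)|\,dx. \tag{2.2}$$

For $r\ge1$ and positive $\mu_0,b,L$, define
$$\mathcal G=\Big\{G:\int|\theta|^rdG<\mu_0,\ \ |c_G|<b,\ \ \int\theta^2p(c_G-\theta)\,dG>L\Big\}. \tag{2.3}$$
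For $\epsilon=0$ and $r=1$ this is the class of Gupta and Li, who require it to contain a normal prior. For the lower bound we assume:

**(B)** Some prior $G_0$, symmetric about $0$, belongs to $\mathcal G$ for every $\epsilon\in[0,1]$.

For example, $G_0=N(0,1)$ will do if $\mu_0$ is large and $L$ is small.

The constants $l,l_0,l_1,\dots$ and those implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $d,r,\mu_0,b,L,G_0$, on fixed cutoff functions, and on the order of a derivative. They never depend on $n$, $\epsilon$ or $G$. The same convention applies to "large $n$". Note that $p\asymp1$ on bounded intervals, that $p\lesssim\varphi$ for the standard normal density $\varphi$, and that $\sigma^2=\int x^2p\asymp1$.

**Lemma 2.1.** *Let $G\in\mathcal G$. Then $|w(x)|\lesssim|x-c_G|$ for all $x$. Moreover, $|w(x)|\gtrsim|x-c_G|$ for $|x|\le b+1$, and $|w(x)|\gtrsim p(x)$ for $|x|\ge b+1$.*

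Write $\hat g(t)=\int e^{itx}g(x)\,dx$, and let $g^\vee$ denote the inverse transform. For $t>0$ put
$$A=\epsilon^{-1/(d-2)},\qquad a(t)=(t/\epsilon)^{1/(d-1)},\qquad H(t)=t\min\{t,a(t)\},$$
with $A=a(t)=\infty$ if $\epsilon=0$. Thus $A\ge1$ and $a(t)/t=(A/t)^{(d-2)/(d-1)}$. For $t\ge A$ we have $H(t)=ta(t)=\epsilon a(t)^d$. The next two lemmas show that $\hat p$ resembles the normal characteristic function well below the frequency $A$, and oscillates well above it.

**Lemma 2.2.** *There are $l_0,\gamma\in(0,1)$, depending only on $d$, such that the following hold.*

(i) *For $t\ge1$, $|\hat p(t)|+|\hat p'(t)|\lesssim t\,e^{-l_0H(t)}$.*

(ii) *For complex $t$ with $|t|\le\gamma A$, $\hat p(t)\ne0$ and $|\hat p'(t)/\hat p(t)+\sigma^2t|\le\sigma^2|t|/2$.*

**Lemma 2.3.** *There is $S\ge2$, depending only on $d$, such that for $\epsilon>0$ and $t\ge SA$,*
$$\hat p(t)=e^{-\Psi(t)}\cos\Phi(t).$$
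*Here $\Psi$ and $\Phi$ are smooth real functions and, with $a=a(t)$,*
$$\Phi'\ge a/2,\qquad \Psi'\asymp\Phi'\asymp a,\qquad \Phi''\asymp a/t,\qquad |\Psi^{(k)}|+|\Phi^{(k)}|\lesssim a\,t^{1-k}\quad(k\ge0).$$

**3. Construction of an MEBT.** Put $p_0=p$ and $p_1(x)=xp(x)$. Then
$$f_G=p_0*G,\qquad w(x)=(p_1*G)(x)-x\,(p_0*G)(x). \tag{3.1}$$
Since $E\,U(x-X)=(U*p*G)(x)$, we look for functions $U$ such that $U*p$ is equal or close to $p_m$, for $m=0,1$.

Fix an even $C^\infty$ function $\lambda$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $k_T$ be the kernel with $\hat k_T(t)=\lambda(t/T)$. Put $\beta(t)=\lambda(t/2)-\lambda(t)$. On the positive axis, $\beta$ is nonnegative and supported in $[1,4]$, with $\beta(2)=1$.

**Lemma 3.1.** *For $T\ge1$ and $m=0,1$, there is a real function $h_{m,T}$ such that*
$$h_{m,T}*p=k_T*p_m,\qquad |h_{m,T}|\lesssim T^2,\qquad h_{m,T}^2*p\lesssim T^3 .$$

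These functions handle the low frequencies. For $\epsilon>0$ and $T\ge SA$, we handle the band $[T,4T]$ by
$$u_{0,T}(x)=\frac2\pi\sum_{j\ge1}(-1)^{j-1}\int_0^\infty\beta(t/T)\cos(2j\Phi)\cos(tx)\,dt, \tag{3.2}$$
$$u_{1,T}(x)=\frac2\pi\sum_{j\ge1}(-1)^{j-1}\int_0^\infty\beta(t/T)\,[\Psi'\cos(2j\Phi)+\Phi'\sin(2j\Phi)]\sin(tx)\,dt. \tag{3.3}$$

**Lemma 3.2.** *These series converge absolutely, and for $m=0,1$:*

(i) $u_{m,T}*p=(k_{2T}-k_T)*p_m$;

(ii) $|u_{m,T}(x)|\lesssim T^{-1}+(T|x|)^{1/2}I_{[a(T)\le2|x|]}$;

(iii) $|u_{m,T}(x)|\lesssim H(T)\ln(2+|x|)$.

Part (ii) is the key point. The kernel $k_{2T}-k_T$ has size $T$ at the origin. The kernel $u_{0,T}$ has the same expectation under every $\theta$, but is only $O(1/T)$ throughout $|x|<a(T)/2$. This allows us to sum over all the bands.

**Theorem 3.1.** *Let $0<\epsilon\le1$ and $U_m=h_{m,SA}+\sum_{k\ge0}u_{m,2^kSA}$. Then*
$$U_m*p=p_m,\qquad (U_m^2*p)(x)\lesssim A^3+\epsilon x^d .$$
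*Consequently, if $\int\theta^d\,dG<\infty$, then for every $x$ the statistics $U_0(x-X_1)$ and $U_1(x-X_1)-xU_0(x-X_1)$ are unbiased for $f_G(x)$ and $w(x)$, respectively, and have finite variance.*

To allow priors with fewer moments, we truncate the sum. For $n\ge3$, define $\tau>1$ by $H(\tau)=2l_0^{-1}\ln n$. Put $T_0=\min\{\tau,SA\}$ and $T_k=2^kT_0$, and let $M$ be the least $k\ge0$ with $T_k\ge\tau$. Define
$$U_{m,n}=h_{m,T_0}+\sum_{0\le k<M}u_{m,T_k},\qquad W_n(x)=\frac1n\sum_{j=1}^n\big[U_{1,n}(x-X_j)-xU_{0,n}(x-X_j)\big]. \tag{3.4}$$
The sum over $k$ is empty unless $\tau>SA$. With $\xi=(\ln\ln n)^{1/2}$, our test is
$$\delta_n(x)=I_{[x\ge c_n]},\qquad c_n=\int_{-\xi}^{\xi}I_{[W_n(x)>0]}\,dx-\xi. \tag{3.5}$$

**Remark 3.1.** The test does not depend on $r,\mu_0,b$ or $L$. It does depend on $d$ and $\epsilon$, and we make no claim about an unknown error law.

**4. Optimal Rate.** Put
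$$\rho_n=\min\{\ln n,\ A^2\}^{3/2}+\epsilon^{r/d}(\ln n)^{1-r/d}. \tag{4.1}$$

**Theorem 4.1.** *For large $n$ and all $\epsilon\in[0,1]$, the test (3.5) satisfies $\sup_{G\in\mathcal G}\Delta(G,\delta_n)\lesssim\rho_n/n$.*

For the converse, each term of (4.1) needs its own pair of priors. The second pair differs mainly at distances of order $(\epsilon^{-1}\ln n)^{1/d}$ from the origin, and this is how the moment condition enters.

**Lemma 4.1.** *Assume* (B). *For large $n$ and each $\epsilon\in[0,1]$, there are $G_+,G_-\in\mathcal G$ such that*
$$c_{G_-}=-c_{G_+},\qquad c_{G_+}^2\gtrsim\rho_n/n,\qquad \int\sqrt{f_{G_+}f_{G_-}}\ge1-1/n .$$

On $|x|\le|c_{G_+}|/2$ the two Bayes tests disagree. By Lemma 2.1, $|w(x)|\gtrsim|c_{G_+}|$ there under both priors. For any test $\delta_n^*$, formula (2.2) and Le Cam's inequality $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$ give
$$\Delta(G_+,\delta_n^*)+\Delta(G_-,\delta_n^*)\gtrsim c_{G_+}^2\int\min\big(f_{G_+}^{\otimes n},f_{G_-}^{\otimes n}\big)\ge\tfrac12c_{G_+}^2(1-1/n)^{2n}.$$
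This proves the following theorem.

**Theorem 4.2.** *Assume* (B). *For large $n$ and all $\epsilon\in[0,1]$,*
$$\inf_{\delta_n^*}\sup_{G\in\mathcal G}\Delta(G,\delta_n^*)\gtrsim\rho_n/n,$$
*where the infimum is over all empirical Bayes tests, monotone or not.*

The second term of (4.1) never exceeds $\ln n$. The two theorems therefore have these consequences.

**Corollary 4.1.** *Assume* (B).

(i) *For fixed $\epsilon\in(0,1]$, the minimax regret over $\mathcal G$ is of exact order $(\ln n)^{1-r/d}/n$ if $1\le r<d$, and of exact order $n^{-1}$ if $r\ge d$.*

(ii) *For $\epsilon=\epsilon_n\in[0,1]$ and any $r\ge1$, the minimax regret is of exact order $(\ln n)^{3/2}/n$ if and only if $\epsilon_n=O((\ln n)^{-(d-2)/2})$.*

**Remark 4.1.** At $\epsilon=0$ and $r=1$ we recover the rate of Gupta and Li. The number $A$ is, in order of magnitude, the distance at which the two terms of $V$ become comparable, and $\sqrt{\ln n}$ is the size of the largest of $n$ normal errors. Their rate thus persists exactly while the quadratic term of $V$ is not negligible over that whole range. For $r\ge d$, the factor multiplying $n^{-1}$ stops growing at the order $A^3$.

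**Remark 4.2.** For $\epsilon>0$, the densities $p(x-\theta)$ form a one-parameter curved exponential family with monotone likelihood ratio. The prior is identifiable, since the zeros of $\hat p$ are isolated. The family is not of the form $c(\theta)e^{\theta x}h(x)$, so the conjecture in Remark 4.2 of Gupta and Li is not refuted. Corollary 4.1 shows that it cannot be extended to curved exponential families or to smooth log-concave location families, even those arbitrarily close to the normal.

**5. Proofs.**

**5.1. Proof of Lemma 2.1.** We have $w(c_G)=0$ and $|w'|\le\sup|p'|\int|\theta|\,dG\lesssim1$, which gives the first bound.

Choose a constant $l$ such that $\theta^2p(c-\theta)\le L/2$ whenever $|c|\le b$ and $|\theta|>l$. By (2.3), $\int_{|\theta|\le l}\theta^2\,dG\gtrsim1$. Then (2.1) gives $-\psi'\gtrsim1$ on $[-b-1,b+1]$. The other two bounds follow because $\psi$ is decreasing and vanishes at $c_G\in(-b,b)$.

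**5.2. Proof of Lemma 2.2.** (i) By homogeneity, $\operatorname{Re}(x+iy)^d\ge-ly^d$. Hence $\operatorname{Re}V(x+iy)\ge x^2/2-y^2/2-l\epsilon y^d$. Moving the line of integration to height $y>0$ gives
$$|\hat p(t)|+|\hat p'(t)|\lesssim(1+y)\exp(-ty+y^2/2+l\epsilon y^d).$$
Take $y=s\min\{t,a(t)\}$ with a small constant $s$. The exponent is then at most $-ty/2=-sH(t)/2$.

(ii) The case $\epsilon=0$ is immediate. Let $\epsilon>0$, $0<s<1/4$ and $|t|\le sA$. The map $z\mapsto it-\epsilon z^{d-1}$ sends the disc $|z|\le2sA$ into itself. It therefore has a fixed point $z$, which satisfies $V'(z)=it$. Shifting the line of integration by $z$ gives
$$\hat p(t)=e^{itz-V(z)}\int p(x)e^{-Q(x)}dx,\qquad Q(x)=\frac\epsilon d\sum_{k=2}^{d-1}\binom dk z^{d-k}x^k .$$
Since $A^{2-k}|x|^k\le x^2+\epsilon x^d$ for $2\le k\le d$, we have $|Q|\lesssim sV$. Fix $s$ so small that the last integral is within $1/2$ of $1$ for every $\epsilon$.

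On $|t|\le sA$, the function $\ln\hat p$ is now analytic and even, vanishes at $0$, and has real part $O(A^2)$. By Carathéodory's inequality, its $k$-th Taylor coefficient is $O(A^2(sA)^{-k})$, uniformly in $k$. Thus $\hat p'/\hat p=-\sigma^2t+O(|t|^3/A^2)$ on $|t|\le sA/2$. A sufficiently small $\gamma$ gives (ii).

**5.3. Proof of Lemma 2.3.** We use the saddle point method in two steps.

*Step 1: A contour with one dominant saddle.* Consider complex $t$ in the sector $|t|\ge SA/2$, $|\arg t|\le s$, where $s$ is small. Let $a$ be the principal value of $a(t)$, and put
$$\Lambda=ta,\qquad \kappa=a/t,\qquad F_\kappa(\zeta)=i\zeta-\zeta^d/d-\kappa\zeta^2/2 .$$
Then $ita\zeta-V(a\zeta)=\Lambda F_\kappa(\zeta)$. Also $|\arg\Lambda|\le2s$ and $1\le|a|\le|\Lambda|$. As $S\to\infty$, we have $|\Lambda|\to\infty$ and $\kappa\to0$, uniformly in $t$ and $\epsilon$.

Let $\alpha=\pi/(2d-2)$ and $\zeta_0=e^{i\alpha}$, so that $F_0'(\zeta_0)=0$. Let $\Gamma$ be the half-line $\{x+i\sin\alpha:x\ge0\}$, which contains $\zeta_0$. Define the analytic function
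$$P(t)=2aZ^{-1}\int_\Gamma e^{\Lambda F_\kappa(\zeta)}d\zeta .$$
For real $t$, a shift of the line of integration and the symmetry $\zeta\mapsto-\bar\zeta$ give $\hat p(t)=\operatorname{Re}P(t)$.

The derivative of $\operatorname{Re}F_0$ along $\Gamma$ is $-\operatorname{Re}\zeta^{d-1}$. It vanishes at the points with arguments $\alpha,3\alpha,\dots,\pi/2$, the last being the endpoint of $\Gamma$. At these points
$$\operatorname{Re}F_0=(-1\pm|\zeta|^{d-1}/d)\sin\alpha .$$
At $\zeta_0$ the sign is $+$, and all the other points have $|\zeta|<1$. So $\zeta_0$ is the unique maximum on $\Gamma$. The second derivative there is $-(d-1)\sin\alpha<0$. Therefore
$$\operatorname{Re}[F_0(\zeta_0+v)-F_0(\zeta_0)]\le-l(v^2+v^d),\qquad v\ge-\cos\alpha. \tag{5.1}$$

*Step 2: Uniform asymptotics.* For small $\kappa$, let $\zeta_\kappa=\zeta_0+O(|\kappa|)$ be the nearby zero of $F_\kappa'$. The polynomial
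$$e^{i\arg\Lambda}[F_\kappa(\zeta_\kappa+v)-F_\kappa(\zeta_\kappa)]$$
has no constant or linear term. For small $s$ and large $S$, its coefficients are close to those of the polynomial in (5.1). It therefore satisfies the same inequality with $l/2$ in place of $l$.

Replace $\Gamma$ by a short segment from its endpoint, followed by $\Gamma+\zeta_\kappa-\zeta_0$. By (5.1) at $v=-\cos\alpha$, the segment contributes $O(e^{-l_1|\Lambda|})$ to the integral below. On the remaining path, rescale $v$ by $|\Lambda|^{-1/2}$. Dominated convergence gives
$$|\Lambda|^{1/2}\int_\Gamma e^{\Lambda[F_\kappa(\zeta)-F_\kappa(\zeta_\kappa)]}d\zeta\longrightarrow\int_{-\infty}^\infty e^{F_0''(\zeta_0)v^2/2}dv\ne0$$
as $|\Lambda|\to\infty$, $\kappa\to0$ and $\arg\Lambda\to0$.

We can thus fix $s$ so that, for all large $S$, the left side stays in a fixed closed disc not containing $0$. Then $P$ has an analytic logarithm in the sector, and
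$$\ln P=\Lambda F_\kappa(\zeta_\kappa)+O(\ln|\Lambda|)=(1-1/d)\,i\zeta_0\Lambda+o(|\Lambda|),$$
where the last term is uniform in $t$ and $\epsilon$ as $S\to\infty$. Apply Cauchy's estimates on discs of radius $st/2$ about real $t\ge SA$. Since $(1-1/d)\Lambda'=a$, we get
$$(\ln P)'=i\zeta_0a+o(a),\qquad(\ln P)''=\frac{i\zeta_0a}{(d-1)t}+o(a/t),\qquad|(\ln P)^{(k)}|\lesssim at^{1-k}.$$
Set $-\Psi+i\Phi=\ln P$. Since $i\zeta_0=-\sin\alpha+i\cos\alpha$ and $\cos\alpha\ge\sqrt3/2$, the lemma holds for $S$ large enough.

**5.4. Proof of Lemma 3.1.** For $m=0$ take $h_{0,T}=k_T$. For $m=1$, note that $\hat p_1=-i\hat p'$.

If $2T\le\gamma A$, let $h_{1,T}$ be the inverse transform of $-i\lambda(t/T)\hat p'/\hat p$. By Lemma 2.2(ii), this function of $t$ is $O(T)$, and it is supported in $[-2T,2T]$. Hence $|h_{1,T}|\lesssim T^2$ and $\int h_{1,T}^2\lesssim T^3$, which suffices. We now assume $A<2T/\gamma$.

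*Step 1: The local form of $\hat p'/\hat p$.* Transforming $p'=-V'p$ gives, for all complex $t$,
$$|\hat p^{(d-1)}(t)|\le A^{d-2}\big(|\hat p'(t)|+|t|\,|\hat p(t)|\big).$$
For an integer $k$ with $|k|\le2T^2+1$, put $y(s)=\hat p((k+s)/T)$. Then $|y^{(d-1)}|\lesssim|y'|+|y|$ on $|s|\le9$. Gronwall's inequality along rays gives
$$\max_{|s|\le9}|y(s)|\lesssim\max_{0\le j\le d-2}|y^{(j)}(0)|.$$
By Cauchy's estimates, the right side is $\lesssim|y(s_0)|$ for some $|s_0|\le1$. In particular $y(s_0)\neq0$.

We use Landau's lemma (Titchmarsh (1986), Section 3.9, Lemma $\alpha$). It states that if $y$ is analytic and $|y/y(s_0)|<e^{l}$ on $|s-s_0|\le R$, with $l>1$, then on $|s-s_0|\le R/4$ the difference $y'/y-\sum_j(s-s_j)^{-1}$ is bounded by an absolute constant times $l/R$. The sum runs over the zeros in $|s-s_0|\le R/2$, with multiplicity.

Take $R=8$. By Jensen's formula there are $O(1)$ such zeros. Hence, for $|Tt-k|\le1$,
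$$\frac{\hat p'(t)}{\hat p(t)}=\sum_j\frac1{t-z_{kj}}+R_k(t),\qquad |R_k|\lesssim T, \tag{5.2}$$
where the sum has $O(1)$ terms and $\hat p(z_{kj})=0$.

*Step 2: Bounded pieces.* For a zero $z$ of $\hat p$, put $e_z(x)=-ie^{-izx}I_{[x>0]}$ if $\operatorname{Im}z\le0$, and $e_z(x)=ie^{-izx}I_{[x<0]}$ otherwise. Then $|e_z|\le1$. Since $\hat p(z)=0$, in both cases
$$(e_z*p)(x)=-ie^{-izx}\int_{-\infty}^xe^{izy}p(y)\,dy=ie^{-izx}\int_x^\infty e^{izy}p(y)\,dy .$$
This function decreases rapidly at both ends and solves $g'+izg=-ip$. Its transform is therefore $\hat p(t)/(t-z)$.

Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_k\chi(s-k)=1$. Put $\chi_k(t)=\lambda(t/T)\chi(Tt-k)$ and
$$g_k=-i\Big[\sum_j\chi_k^\vee*e_{z_{kj}}+(\chi_kR_k)^\vee\Big].$$
We have $\|\chi_k^\vee\|_1\le\|k_T\|_1\|\chi^\vee\|_1\lesssim1$ and $\|\chi_kR_k\|_1\lesssim1$. Thus $|g_k|\lesssim1$. By (5.2), $g_k*p$ has transform $-i\chi_k\hat p'$. So $h_{1,T}=\operatorname{Re}\sum_kg_k$ satisfies $h_{1,T}*p=k_T*p_1$ and $|h_{1,T}|\lesssim T^2$.

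*Step 3: Orthogonality.* Let $K=k_1^2*\varphi$. This is a Schwartz function whose transform is supported in $[-4,4]$. Since $k_1$ is even,
$$K(x)=\varphi(x)\int k_1^2(y)e^{-y^2/2}\cosh(xy)\,dy\gtrsim p(x).$$
The distributional transform of $g_k$ is supported in $|Tt-k|\le1$. Hence $(g_k\bar g_{k'})*K=0$ when $|k-k'|>4T+2$. There remain $O(T^3)$ pairs, each contributing $O(1)$. Therefore $h_{1,T}^2*p\lesssim|\sum_kg_k|^2*K\lesssim T^3$.

**5.5. Proof of Lemma 3.2.** We use the telescoping identity
$$2\cos\Phi\sum_{j=1}^J(-1)^{j-1}e^{2ij\Phi}=e^{i\Phi}+(-1)^{J-1}e^{i(2J+1)\Phi}. \tag{5.3}$$

*Step 1: The bounds.* Put $a=a(T)\ge1$. Let $g(t)=\beta(t/T)$ for $m=0$, and $g(t)=\beta(t/T)(\Psi'-i\Phi')$ for $m=1$. In both cases $|g^{(k)}|\lesssim aT^{-k}$. The integrals in (3.2) and (3.3) are fixed linear combinations of the real and imaginary parts of
$$B_j^\pm=\int_T^{4T}g(t)e^{i\Theta(t)}dt,\qquad\Theta(t)=2j\Phi(t)\pm tx .$$

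Let $J_0=2|x|/a$. If $j>J_0$, then $\Theta'\ge ja/2$ and $|\Theta^{(k)}|\lesssim jaT^{1-k}$ for $k\ge1$. Two integrations by parts give
$$|B_j^\pm|\lesssim aT(jaT)^{-2}\le j^{-2}T^{-1}.$$
These terms sum to $O(T^{-1})$.

For $j\le J_0$ we use van der Corput's lemma (Stein (1993), Chapter VIII, Section 1.2). If $\Theta''\ge\mu>0$ on an interval supporting a smooth $g$, it gives $|\int ge^{i\Theta}|\lesssim\mu^{-1/2}\int|g'|$. Here $\Theta''\asymp ja/T$, so $|B_j^\pm|\lesssim(aT/j)^{1/2}$. These terms sum to $O((aTJ_0)^{1/2})=O((T|x|)^{1/2})$, and there are none if $a>2|x|$. This proves absolute convergence and (ii), even for the sum of the absolute values.

For (iii), identity (5.3) bounds $|\sum_{j\le J_0}(-1)^{j-1}e^{2ij\Phi}|$ by $\min\{J_0,1/|\cos\Phi|\}$. The integral of this bound over one period in $\Phi$ is $O(\ln(2+J_0))$. Moreover $|g|\lesssim\Phi'$, and $\Phi$ runs through $O(aT)=O(H(T))$ periods. Taking $\Phi$ as the variable of integration bounds the sum over $j\le J_0$ by $O(H(T)\ln(2+|x|))$, which proves (iii).

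*Step 2: The expectation.* Convolution with $p$ multiplies $\cos tx$ and $\sin tx$ by $\hat p(t)=e^{-\Psi}\cos\Phi$. Apply it to the $J$-th partial sums in (3.2) and (3.3), and use (5.3). The terms involving $(2J+1)\Phi$ tend to zero by the Riemann–Lebesgue lemma in the variable $\Phi$. Since
$$-\hat p'=e^{-\Psi}(\Psi'\cos\Phi+\Phi'\sin\Phi), \tag{5.4}$$
the remaining terms are, respectively,
$$\frac1\pi\int_0^\infty\beta(t/T)\hat p(t)\cos(tx)\,dt\qquad\text{and}\qquad-\frac1\pi\int_0^\infty\beta(t/T)\hat p'(t)\sin(tx)\,dt .$$
These equal $(k_{2T}-k_T)*p_m$ at $x$, for $m=0$ and $m=1$. Step 1 allows us to let $J\to\infty$ inside the convolution by dominated convergence. This proves (i).

**5.6. Proof of Theorem 3.1.** Recall that $T=\epsilon a(T)^{d-1}$. Summing Lemma 3.2(ii) over $T=2^kSA$, $k\geq0$, gives for every $t\in(SA,\infty]$
$$\Big(\sum_{T<t}|u_{m,T}(y)|\Big)^2\lesssim1+\epsilon|y|\min\{|y|,a(t)\}^{d-1}. \tag{5.5}$$
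For $t=\infty$ the right side is $1+\epsilon y^d$. So the series for $U_m$ converges and may be convolved with $p$ term by term. The resulting series telescopes to $\lim_{T\to\infty}k_T*p_m=p_m$.

The bound on $U_m^2*p$ follows from (5.5) and Lemma 3.1. Integrating against $G$ and using (3.1) gives the last assertion.

**5.7. Proof of Theorem 4.1.** If $r>d$, the $d$-th moments over $\mathcal G$ are bounded, and $\rho_n$ has the same order as for $r=d$. So we may assume $1\le r\le d$. Let $n$ be so large that $\xi>b+1$.

*Step 1: Moments of $W_n$.* By Lemmas 3.1 and 3.2, $U_{m,n}*p=k_{T_M}*p_m$. Since $T_M\ge\tau$ and $H(t)\ge t$ for $t\ge1$, Lemma 2.2(i) gives
$$|U_{m,n}*p-p_m|\lesssim\int_\tau^\infty te^{-l_0H(t)}dt\le n^{-1}\int_1^\infty te^{-l_0t/2}dt .$$
Hence $|EW_n(x)-w(x)|\lesssim\xi/n$ for $|x|\le\xi$.

Since $T_0\le SA$, we have $T_0^2\le SH(T_0)\le SH(\tau)$. Thus $T_0^2\lesssim\min\{\ln n,A^2\}$. If $M\ge1$, then $\epsilon a(\tau)^d=H(\tau)\asymp\ln n$, and (5.5) gives
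$$\Big(\sum_{k<M}|u_{m,T_k}(y)|\Big)^2\lesssim1+\epsilon a(\tau)^{d-r}|y|^r\lesssim1+\epsilon^{r/d}(\ln n)^{1-r/d}|y|^r .$$
Let $Y(x)=U_{1,n}(x-X_1)-xU_{0,n}(x-X_1)$. By Lemma 3.1 and $E|X_1|^r\lesssim1$,
$$EY(x)^2\lesssim\rho_n\qquad(|x|\le b+1).$$

Since $H(2t)\ge2H(t)$, Lemmas 3.1 and 3.2(iii) also give $|U_{m,n}(y)|\lesssim(\ln n)\ln(2+|y|)$. Hence $EY(x)^4\lesssim(\ln n)^5$ for $|x|\le\xi$. By independence,
$$E|W_n(x)-w(x)|^4\lesssim n^{-2}[EY(x)^2]^2+n^{-3}EY(x)^4+(\xi/n)^4. \tag{5.6}$$
The right side is $O((\rho_n/n)^2)$ for $|x|\le b+1$, and $O((\ln n)^5/n^2)$ for $|x|\le\xi$.

*Step 2: The regret.* Let $\mathcal E$ be the set of $x\in[-\xi,\xi]$ at which $I_{[W_n(x)>0]}\ne I_{[w(x)>0]}$, and let $|\mathcal E|$ be its Lebesgue measure. By (3.5), $|c_n-c_G|\le|\mathcal E|$. Among sets of given measure, the interval centred at $c_G$ minimizes the integral of $|x-c_G|$. So $|\mathcal E|^2\le4\int_{\mathcal E}|x-c_G|\,dx$. By (2.2) and Lemma 2.1,
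$$\Delta(G,\delta_n)\lesssim E(c_n-c_G)^2\le4\int_{-\xi}^{\xi}|x-c_G|\,\Pr\big(|W_n(x)-w(x)|\ge|w(x)|\big)\,dx .$$

Apply Markov's inequality with (5.6). By Lemma 2.1, the range $|x|\le b+1$ contributes at most a constant times
$$\int_0^\infty y\min\{1,(\rho_n/n)^2y^{-4}\}\,dy=\rho_n/n .$$
On the remaining range, $|w(x)|\gtrsim p(\xi)\gtrsim e^{-\xi^d}=n^{-o(1)}$. That range contributes $n^{-2+o(1)}$, uniformly in $\epsilon$ and $G$. Since $\rho_n\ge1$, the theorem follows.

**5.8. Proof of Lemma 4.1.** Fix an integer $N>r$. The proof has four steps.

*Step 1: Two frequency bands.* With a small constant $\gamma_1\in(0,\gamma/5]$, consider two choices of numbers $T,s,v$ and of a function $B$.

(a) $T=\gamma_1\min\{\sqrt{\ln n},A\}$, $s=1$, $v=T$ and $B=\hat p$.

(b) $T$ solves $H(T)=\gamma_1\ln n$, $s=v=a(T)$ and $B=e^{-\Psi}$. This choice is available only if $T\ge SA$.

In both cases $\gamma_1\le T\le\ln n$ and $1\le s\le\ln n$. For $t>0$ put $g(t)=\beta(t/T)\hat p'(t)/B(t)^2$. We claim that, for large $n$ and $0\le k\le2N$,
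$$|(g\hat p)^{(k)}|\lesssim vs^k,\qquad|g^{(k)}|\lesssim vs^kn^{1/4},\qquad\int_0^\infty g\hat p'\,dt\gtrsim Tv^2. \tag{5.7}$$

In case (a), Lemma 2.2(ii) applies on the disc $|t|\le5T$. There $|\hat p'/\hat p|\asymp|t|$, and $|1/\hat p|\le e^{3\sigma^2|t|^2/4}\le n^{1/4}$ if $\gamma_1$ is small. Cauchy's estimates on discs of radius $T$ give the first two bounds. The third follows from $g\hat p'=\beta(t/T)(\hat p'/\hat p)^2$.

In case (b), put $Q=\Psi'\cos\Phi+\Phi'\sin\Phi$. By (5.4),
$$g\hat p=-\beta(t/T)Q\cos\Phi,\qquad g=-\beta(t/T)Qe^{\Psi},\qquad g\hat p'=\beta(t/T)Q^2 .$$
On $[T,4T]$ we have $e^\Psi\le e^{lH(T)}\le n^{1/4}$ if $\gamma_1$ is small. The first two bounds then follow from Lemma 2.3.

For the third, $\beta(t/T)\ge1/2$ on an interval of length $\asymp T$. On it $\Phi'\asymp s$, and $\Phi$ increases by an amount $\asymp\ln n$. So $\Phi$ lies in $[0,\pi/2]$ modulo $\pi$ on a subset of measure $\gtrsim T$. There $|Q|\gtrsim s$, because $\Psi'\asymp\Phi'\asymp s$. This proves (5.7).

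*Step 2: The priors belong to $\mathcal G$.* Let $q_s$ be the probability density proportional to $[1+(\theta/s)^{2N}]^{-1}$. Let $\eta>0$ be small. In this step and the next, implied constants do not depend on $\eta$. Define
$$\omega=\eta\,(nTv^2s^{r+1})^{-1/2},\qquad\nu(\theta)=\omega\int_0^\infty g(t)\sin(t\theta)\,dt,$$
$$dG_1=(1-\eta s^{-r})\,dG_0+\eta s^{-r}q_s\,d\theta,\qquad dG_\pm=dG_1\pm\nu\,d\theta .$$
By (5.7) with $k=0$ and $k=2N$, and integration by parts,
$$|\nu|\lesssim\omega Tvn^{1/4}s\,q_s=\eta T^{1/2}s^{(1-r)/2}n^{-1/4}q_s .$$
Hence $|\nu|\le\eta s^{-r}q_s$ for large $n$. Since $\nu$ is odd, $G_+$ and $G_-$ are probability distributions and are reflections of each other. They are within $O(\eta)$ of $G_0$ in total variation, and
$$\int|\theta|^rdG_\pm=\int|\theta|^rdG_1\le\int|\theta|^rdG_0+O(\eta).$$

Let $w_0$ and $w_\pm$ correspond to $G_0$ and $G_\pm$. For $|x|\le b$, the function $\theta p(x-\theta)$ is uniformly bounded, so $w_\pm=w_0+O(\eta)$. By symmetry $c_{G_0}=0$, and Lemma 2.1 gives $|w_0(x)|\gtrsim|x|$ there. Thus $w_\pm$ changes sign within $O(\eta)$ of the origin, that is, $c_{G_\pm}=O(\eta)$.

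The function $\theta^2p(x-\theta)$ and its $x$-derivative are also uniformly bounded for $|x|\le b$. Therefore
$$\int\theta^2p(c_{G_\pm}-\theta)\,dG_\pm=\int\theta^2p(\theta)\,dG_0+O(\eta).$$
The integral on the right is continuous in $\epsilon\in[0,1]$, so its minimum exceeds $L$ by (B). Hence $G_\pm\in\mathcal G$ for all sufficiently small $\eta$, uniformly in $\epsilon$.

*Step 3: The marginals are close.* Write $f_{G_\pm}=f_{G_1}\pm D$, where
$$D(x)=\omega\int_0^\infty g(t)\hat p(t)\sin(tx)\,dt .$$
Since $s\ge1$, we have $q_s(x-y)\gtrsim q_s(x)$ for $|y|\le1$. Hence $f_{G_1}\gtrsim\eta s^{-r}q_s$. By Plancherel's identity and (5.7) with $k=0$ and $k=N$,
$$\int\frac{D^2}{f_{G_1}}\lesssim\frac{s^{r+1}}\eta\int[1+(x/s)^{2N}]D(x)^2dx\lesssim\frac{s^{r+1}}\eta\,\omega^2Tv^2=\frac\eta n .$$
Fix $\eta$ so small that Step 2 applies and the left side is at most $1/n$. Then
$$\int\sqrt{f_{G_+}f_{G_-}}=\int\sqrt{f_{G_1}^2-D^2}\ge1-\int D^2/f_{G_1}\ge1-1/n .$$

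*Step 4: The critical points are separated.* The prior $G_1$ is symmetric, and $\int\theta p(\theta)\sin(t\theta)\,d\theta=-\hat p'(t)$. Hence $w_+(0)=\omega\int_0^\infty g\hat p'\,dt$. By Lemma 2.1 and (5.7),
$$n\,c_{G_+}^2\gtrsim n\,w_+(0)^2\gtrsim Tv^2s^{-r-1}.$$

In case (a), the right side is $T^3\asymp\min\{\ln n,A^2\}^{3/2}$. In case (b), we have $T=\epsilon s^{d-1}$ and $\epsilon s^d=\gamma_1\ln n$, so the right side is $\epsilon s^{d-r}\asymp\epsilon^{r/d}(\ln n)^{1-r/d}$.

If both choices are available, take the one that gives the larger bound. If (b) is not available, then $\gamma_1\ln n\le S^2A^2$, and (a) alone gives the order $(\ln n)^{3/2}\gtrsim\rho_n$. In either case $c_{G_+}^2\gtrsim\rho_n/n$, and the lemma is proved.
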